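\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hP}{\widehat{\mathbb P}}
\newcommand{\G}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Investment with Late News about Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
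\maketitle

\begin{abstract}
An investor whose preferences may be changed by a life event has to trade before she knows which utility function will judge the outcome. We ask how much it costs her to find out late. The market is Black--Scholes with horizon $T$, and the utility function and all news about it are independent of the market. If the news arrives in one piece, we prove that receiving it at time $t$ rather than $s$, where $0<s<t<T$, is compensated by multiplying initial wealth by
\[
\sqrt{\frac{t\,(T-s)}{s\,(T-t)}}.
\]
This holds for every Sharpe ratio and every integrable random utility that is continuous and nondecreasing, concave or not. Under nonincreasing relative risk aversion, and in particular for a power utility with random exponent, the factor improves to $\sqrt{t/s}$. Both factors are optimal. If news arrives gradually, ignoring it between $s$ and $t$ costs at most the squares of these factors. For a power utility with finitely many possible exponents, as in models of switching risk aversion, ignoring all news after $s$ costs a fraction of wealth that is exponentially small in $s$, uniformly in the horizon.
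\end{abstract}

\section{Introduction}\label{sec:intro}

A saver cannot be sure what her attitude to risk will be when she comes to spend her savings. Measured risk aversion responds to family events (Kettlewell \cite{Kettlewell}) and to illness (Decker and Schmitz \cite{DS}). Huang, Ignat, Pirvu, and Vafadar \cite{HIPV} bring this into Merton's problem by letting the exponent of a power utility switch at an exponential time independent of the stock. Their investor holds a compromise portfolio while her final preferences are in doubt, and changes to a Merton portfolio when the event occurs.

This paper determines how expensive such a compromise can be. If the investor knew her final preferences from the start, she would solve an ordinary Merton problem. The investment problem is therefore affected only because she learns them late. We measure the effect by the factor by which initial wealth must be raised to make up for a delay in the news. The obvious estimate charges the delay at a rate proportional to the squared Sharpe ratio and to the largest possible risk tolerance. It is vacuous when risk tolerance is unbounded, and one might expect that no general bound exists.

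We show that there is a bound which depends on nothing but the dates. Postponing a single announcement from $s$ to $t$ costs at most the square root of the cross-ratio
\[
\chi(s,t):=\frac{t\,(T-s)}{s\,(T-t)},\qquad 0<s<t<T .
\]
The possible utility functions need only be continuous and nondecreasing, with an integrable distribution that is independent of the market. If they all have nonincreasing relative risk aversion, the horizon drops out and the factor is $\sqrt{t/s}$; see Theorem~\ref{thm:main}, our main result. For instance, let the exponent of a power utility have any distribution for which the utility is integrable. Learning it halfway to the horizon, rather than never, is worth at most a factor $\sqrt2$ in wealth. Neither bound can be lowered for any pair of dates (Proposition~\ref{prop:sharp}).

When news arrives gradually, as it does in \cite{HIPV}, ignoring it between $s$ and $t$ costs at most $\chi(s,t)$, or $t/s$ under nonincreasing relative risk aversion (Theorem~\ref{thm:flow}). We do not know the best power of these ratios for gradual news; our results place it between $1/2$ and $1$. With finitely many levels of constant relative risk aversion, much more is true: all news after time $s$ is together worth an exponentially small fraction of wealth, however distant the horizon (Theorem~\ref{thm:finite}).

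The difficulty is the one met in \cite{HIPV}. Trading acts linearly on inverse marginal utilities, while news acts linearly on marginal utilities, so neither the primal nor the dual equation is linear. We use the quantity
\[
h_u(x):=\frac1{u'(x)}\int_x^\infty \frac{u'(\xi)}{\xi}\,d\xi ,
\]
which behaves well under both operations. Since $u'h_u$ is linear in $u$, news leaves $h$ unchanged on average. In dual variables, $h$ is an exponential average of the relative risk tolerance $r$, and trading lowers it at a rate controlled by $(h-r)^2$. The marginal cost of delaying a signal turns out to be half the drop of the mean of $h-r$ at that signal. A Riccati inequality then bounds all these costs at once, and an entropy inequality gives the sharp constant for a single signal.

That the timing of information matters for earlier decisions is classical; see Spence and Zeckhauser \cite{SZ} and Epstein \cite{Epstein}. Work on portfolio choice with changing or random risk aversion has concentrated on constructing optimal or equilibrium strategies \cite{HIPV,LWZ,DSt,DDHS}, and the semilinear dual equation also appears in Federico, Gassiat, and Gozzi \cite{FGG}. Information about \emph{returns} has been priced for given utility functions, for example in \cite{ABS,Dolinsky,PZ}. The closest preference-free result known to us is the universal portfolio of Cover \cite{Cover} and Ordentlich and Cover \cite{OC}. With two assets, it matches the best long-only constant mix in hindsight at a cost of order $\sqrt T$. Their benchmark is a bounded family of portfolios, chosen at time zero. Ours is an unrestricted strategy for an unrestricted utility, chosen at a positive date, and the bound contains no market parameter. The rate $1/(2t)$ behind it has an analogue in the growth of mutual information in a Gaussian channel \cite{GSV}. The rate $1/(2(T-t))$ comes from the one-dimensional inequality of Li and Yau \cite{LY}.

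Section~\ref{sec:model} sets up the model. Section~\ref{sec:finite} proves the basic inequalities for finitely many signals. Section~\ref{sec:main} contains the main theorems and the examples showing sharpness. Appendix~\ref{sec:app} carries out the passage to general information and general utilities.

\section{The Model}\label{sec:model}

Let $(\Omega,\cF,\P)$ carry a Brownian motion $W$, with natural filtration $(\cF^W_t)$, and a $\sigma$-field $\cG$ independent of $W$. The field $\cG$ describes the investor's private life. The interest rate is zero and the stock price satisfies
\[
dS_t=S_t(\mu\,dt+\sigma\,dW_t),\qquad t\in[0,T],
\]
with constants $\mu,\sigma>0$. We write $\kappa:=\mu/\sigma$.

\begin{definition}
An \emph{information flow} is a filtration $\G=(\cG_t)_{t\in[0,T]}$ with $\cG_T\subset\cG$. A \emph{wealth process for $\G$} is a nonnegative process $X=X_0+\int H\,dS$, where $X_0$ is a constant and $H$ is $S$-integrable and predictable for $(\cF^W_t\vee\cG_t)$.
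\end{definition}

\begin{definition}
A \emph{random utility} is a map $U:\Omega\times(0,\infty)\to\R$ that is $\cG$-measurable in $\omega$, continuous and nondecreasing in $x$, and satisfies $\E|U(x)|<\infty$ for all $x>0$. We set $U(0):=U(0+)$. We say that $U$ is \emph{DRRA} if it is concave and $C^1$ in $x$, $U'>0$, and $z\mapsto\log U'(e^z)$ is convex.
\end{definition}

For a smooth utility, the last condition says that relative risk aversion is nonincreasing. All power utilities are DRRA. The value of the investor's problem is
\begin{equation}\label{v}
v(x;\G):=\sup\big\{\E[U(X_T)]:\ X\text{ is a wealth process for }\G,\ X_0=x\big\}\in(-\infty,\infty],
\end{equation}
where the expectation is taken to be $-\infty$ if the negative part is not integrable.

\begin{remark}\label{rem:HIPV}
In \cite{HIPV}, $\cG_t$ is generated by the events $\{\theta\le t'\}$, $t'\le t$, for an exponential time $\theta$. The utility is $x^{p_1}/p_1$ on $\{\theta>T\}$ and $x^{p_2}/p_2$ on $\{\theta\le T\}$.
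\end{remark}

Replacing $t$ by $\kappa^2t$ does not change ratios of time intervals. \emph{In all proofs, and in the rest of this section and the next, we therefore take $\kappa=1$.} Put
\[
B_t:=W_t+t,\qquad Z_t:=e^{-B_t+t/2},\qquad d\Q:=Z_T\,d\P .
\]
Under $\Q$, the process $B$ is a Brownian motion independent of $\cG$. Wealth processes are the nonnegative stochastic integrals of $B$.

\subsection{The Merton Operator}

For a deterministic utility $u$, let $\cP_\tau u(x)$ be the maximal expected utility over a period of length $\tau$, starting from wealth $x$.

We call $u$ \emph{regular} if $\ell(z):=-\log u'(e^z)$ is smooth, all its derivatives of order at least one are bounded, and $\inf\ell'>0$. The inverse function $\psi_u:=\ell^{-1}$ then has the same properties. It expresses log-wealth in terms of $w=-\log u'(x)$. The relative risk tolerance is
\[
r_u(x):=-\frac{u'(x)}{xu''(x)}=\psi_u'(w).
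\]
Substituting $\xi=e^{\psi_u(w+a)}$ and then integrating by parts gives
\begin{equation}\label{h}
h_u(x):=\frac1{u'(x)}\int_x^\infty\frac{u'(\xi)}\xi\,d\xi
=\int_0^\infty e^{-a}\psi_u'(w+a)\,da
=\int_0^\infty e^{-a}\big(\psi_u(w+a)-\psi_u(w)\big)\,da .
\end{equation}

We recall the solution of Merton's problem for regular $u$; see \cite[Chapter 3]{KSbook}. With $u^*(y):=\sup_{x>0}\{u(x)-xy\}$,
\begin{equation}\label{dual}
\cP_\tau u(x)=\min_{y>0}\big\{\E[u^*(yZ_\tau)]+xy\big\},\qquad
e^{\psi_{\cP_\tau u}(w)}=\E^\Q\big[e^{\psi_u(w+B_\tau-\tau/2)}\big].
\end{equation}
The optimal wealth is determined by $(\cP_{\tau-t}u)'(X_t)=yZ_t$, where $y=(\cP_\tau u)'(x)$, and it satisfies $dX_t=X_t\,r_{\cP_{\tau-t}u}(X_t)\,dB_t$. The Hamilton--Jacobi--Bellman equation reads
\begin{equation}\label{HJB}
\partial_\tau\cP_\tau u(x)=\tfrac12\,x\,(\cP_\tau u)'(x)\,r_{\cP_\tau u}(x).
\end{equation}
If $u'(x)=x^{-1/\rho}$, then $(\cP_\tau u)'(x)=e^{(\rho-1)\tau/2}x^{-1/\rho}$.

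The next lemma collects elementary facts. For the preservation of DRRA, see also Xia \cite{Xia}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] The regular utilities are closed under finite convex combinations and under $\cP_\tau$. So are the regular DRRA utilities.
\item[(ii)] If $u$ is regular and DRRA, then $h_u\ge r_u$.
\item[(iii)] If $u$ is regular and $\tau>0$, then $h_{\cP_\tau u}\ge r_{\cP_\tau u}-1/\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
A convex combination replaces $-\ell$ by the logarithm of an average of functions $e^{-\ell_k}$. By \eqref{dual}, $\cP_\tau$ replaces $\psi$ by the logarithm of an average of translates of $e^\psi$. In both cases the new first derivative is a weighted average of the old ones, and the higher derivatives are polynomials in weighted averages of bounded functions. By H\"older's inequality, both operations preserve convexity. Since DRRA means that $-\ell$, or equivalently $\psi$, is convex, (i) follows.

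By \eqref{h}, $h_u-r_u=\int_0^\infty e^{-a}\psi_u''(w+a)\,da$, which gives (ii). Writing out the Gaussian density in \eqref{dual} shows that $\psi_{\cP_\tau u}(w)+w^2/(2\tau)$ is the logarithm of the Laplace transform of a positive measure. It is therefore convex, so $\psi_{\cP_\tau u}''\ge-1/\tau$. This gives (iii).
\end{proof}

\section{The Problem with Finitely Many Signals}\label{sec:finite}

Fix dates $0=t_0<t_1\le\dots\le t_N\le t_{N+1}=T$ and finite $\sigma$-fields $\cH_0\subset\cH_1\subset\dots\subset\cH_N\subset\cG$, with $\cH_0$ trivial. The investor learns $\cH_i$ at time $t_i$. In this section, $U$ is $\cH_N$-measurable and regular.

Starting from $u_N:=U$, define backward in time
\begin{equation}\label{recursion}
V^i_t:=\cP_{t_{i+1}-t}\,u_i\quad\text{for }t\in[t_i,t_{i+1}],\qquad u_{i-1}(x):=\E\big[V^i_{t_i}(x)\,\big|\,\cH_{i-1}\big].
\end{equation}
All these functions are regular by Lemma~\ref{lem:basic}. The signals are independent of $W$, so on each period the investor faces an ordinary Merton problem. By backward induction, her value is
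\[
V(x;\mathbf t):=V^0_0(x),\qquad \mathbf t=(t_1,\dots,t_N).
\]
Let $X$ be the optimal wealth and $y:=\partial_xV(x;\mathbf t)$. For $t\in[t_i,t_{i+1}]$, put
\[
Y^i_t:=(V^i_t)'(X_t),\qquad r^i_t:=r_{V^i_t}(X_t),\qquad h^i_t:=h_{V^i_t}(X_t).
\]
On this period, $dX=Xr^i\,dB$ and $dY^i=-Y^i\,dW$. As $r^i$ is bounded, $XY^i$ is a martingale there. At a signal, \eqref{recursion} gives
\[
\E\big[Y^i_{t_i}\,\big|\,\cF_i^-\big]=Y^{i-1}_{t_i},\qquad\text{where }\cF^-_i:=\cF^W_{t_i}\vee\cH_{i-1}.
\]
We may thus define the probability measure
\[
d\hP:=\frac{X_TY^N_T}{xy}\,d\P ,
\]
familiar from Kramkov and S\^irbu \cite{KS} and from Guasoni, Kardaras, Robertson, and Xing \cite{GKRX}. By Girsanov's theorem, $d\widehat W:=dB-r^i\,dt$ defines a $\hP$-Brownian motion on each period.

\begin{lemma}\label{lem:riccati}
\begin{itemize}
\item[(i)] The number $\bar r_i:=\hE[r^i_t]$ does not depend on $t\in[t_i,t_{i+1}]$, and $\bar r_0\le\dots\le\bar r_N$.
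\item[(ii)] Setting $\bar h(t):=\hE[h^i_t]$ for $t\in[t_i,t_{i+1}]$ defines a Lipschitz function on $[0,T]$, and
\begin{equation}\label{riccati}
\bar h'\le-\tfrac12(\bar h-\bar r_i)^2\quad\text{on }(t_i,t_{i+1}).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Fix a period and drop the index $i$. For $a\ge0$, define $X^a$ by $V_t'(X^a_t)=e^{-a}Y_t$, and let $r^a_t:=r_{V_t}(X^a_t)$. This is the optimal wealth on that period for a larger starting capital, so $dX^a=X^ar^a\,dB$. It\^o's formula gives
\begin{equation}\label{ratio}
d\log\frac{X^a_t}{X_t}=(r^a_t-r_t)\,d\widehat W_t-\tfrac12(r^a_t-r_t)^2\,dt .
\end{equation}
By regularity, $r^a-r=O(a)$ and $a^{-1}\log(X^a/X)=r+O(a)$, uniformly. Taking expectations in \eqref{ratio}, dividing by $a$, and letting $a\downarrow0$ shows that $\hE[r_t]$ is constant on the period.

By \eqref{h},
\[
h_t=\int_0^\infty e^{-a}\log\frac{X^a_t}{X_t}\,da=\int_0^\infty e^{-a}r^a_t\,da .
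\]
We apply \eqref{ratio} to the first expression, and then Jensen's inequality together with the second:
\[
\bar h'(t)=-\frac12\,\hE\int_0^\infty e^{-a}(r^a_t-r_t)^2\,da\le-\frac12\big(\hE[h_t-r_t]\big)^2 .
\]

It remains to cross the signal dates. Both $u'h_u$ and $u'/r_u=-xu''$ are linear in $u$. Hence \eqref{recursion} and Bayes' rule give
\[
\hE\big[h^i_{t_i}\,\big|\,\cF^-_i\big]=h^{i-1}_{t_i},\qquad
\hE\big[1/r^i_{t_i}\,\big|\,\cF^-_i\big]=1/r^{i-1}_{t_i}.
\]
The first identity shows that $\bar h$ is well defined and continuous at $t_i$. The second, with Jensen's inequality, gives $\bar r_i\ge\bar r_{i-1}$.
\end{proof}

The increments of $\bar r_i$ are the marginal costs of delay.

\begin{lemma}\label{lem:cost}
If $x$ and $\mathbf t$ are Lipschitz functions of a parameter, with the order of the dates preserved, then $V(x;\mathbf t)$ is locally Lipschitz in the parameter and, almost everywhere,
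\begin{equation}\label{cost}
\dot V=xy\Big(\frac{\dot x}x-\frac12\sum_{i=1}^N\dot t_i\,(\bar r_i-\bar r_{i-1})\Big).
\end{equation}
\end{lemma}

\begin{proof}
Regard $V$ as a function of $x$ and of the lengths $\tau_i:=t_{i+1}-t_i\ge0$. The bounds in the proof of Lemma~\ref{lem:basic}(i) are uniform in these lengths. All functions below are therefore bounded by $C(x^C+x^{-C})$, locally uniformly in the lengths, and we may differentiate under the Gaussian expectations.

Suppose that $u$ depends on a parameter, with derivative $\dot u$. The envelope theorem, applied to $u^*$ and then to the minimum in \eqref{dual}, shows that $\cP_\tau u(x)$ has derivative $\E[\dot u(X_\tau)]$, where $X$ is the optimal wealth. The length $\tau_i$ enters \eqref{recursion} only through $V^i_{t_i}=\cP_{\tau_i}u_i$, whose derivative is given by \eqref{HJB}. Carrying this derivative back through the earlier periods, we find that $V$ is continuously differentiable and
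\[
\frac{\partial V}{\partial\tau_i}=\frac12\,\E\big[X_{t_i}Y^i_{t_i}r^i_{t_i}\big]=\frac12\,xy\,\bar r_i .
\]
Since $\dot\tau_i=\dot t_{i+1}-\dot t_i$ and $\dot t_0=\dot t_{N+1}=0$, summation by parts gives \eqref{cost}.
\end{proof}

These costs obey a Hardy-type inequality in which the preferences do not appear.

\begin{proposition}\label{prop:hardy}
For every Lipschitz function $\phi$ on $[0,T]$ with $\phi(0)=\phi(T)=0$,
\begin{equation}\label{hardy}
\frac12\sum_{i=1}^N\phi(t_i)^2\,(\bar r_i-\bar r_{i-1})\le\int_0^T\phi'(t)^2\,dt .
\end{equation}
If $U$ is DRRA, the condition $\phi(T)=0$ can be dropped.
\end{proposition}

\begin{proof}
Let $J:=\bar h-\bar r_i$ on the $i$-th period. Differentiating $\phi^2J$ on each period and adding the jumps, we get
\[
\sum_{i=1}^N\phi(t_i)^2(\bar r_i-\bar r_{i-1})=\int_0^T\big(2\phi\phi'J+\phi^2\bar h'\big)\,dt-\phi(T)^2\big(\bar h(T)-\bar r_N\big).
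\]
By \eqref{riccati}, the integrand is at most $2\phi\phi'J-\frac12\phi^2J^2\le2(\phi')^2$. The last term vanishes if $\phi(T)=0$. If $U$ is DRRA, then $\bar h(T)\ge\bar r_N$ by Lemma~\ref{lem:basic}(ii).
\end{proof}

For one signal, the best choice of $\phi$ in \eqref{hardy} gives $\bar r_1-\bar r_0\le 2/t_1+2/(T-t_1)$. The next result removes the factor $2$.

\begin{proposition}\label{prop:single}
Let $N=1$ and $t_1<T$. Then
\[
\bar r_1-\bar r_0\le\frac1{t_1}+\frac1{T-t_1}.
\]
If $U$ is DRRA, then $\bar r_1-\bar r_0\le1/t_1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:basic} gives $\bar r_1\le\bar h(t_1)+1/(T-t_1)$ in general, and $\bar r_1\le\bar h(t_1)$ in the DRRA case. It remains to show that
\begin{equation}\label{entropy}
\bar h(t_1)\le\bar r_0+\frac1{t_1}.
\end{equation}
Let $\psi:=\psi_{u_0}$ and $w:=-\log Y^0_{t_1}$. Under $\Q$, the variable $w$ is Gaussian with variance $t_1$ and some mean $m$. On $\cF^W_{t_1}$ we have $d\hP/d\Q=X_{t_1}/x=e^{\psi(w)}/x$. Under $\hP$, therefore, $w$ has a density
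\[
p(\xi)=\text{const}\cdot\exp\Big(\psi(\xi)-\frac{(\xi-m)^2}{2t_1}\Big).
\]
From $\int p'=0$ we get $\hE[w-m]/t_1=\hE[\psi'(w)]=\bar r_0$. For $a\ge0$, Jensen's inequality gives $\hE\log\big(p(w+a)/p(w)\big)\le0$, that is,
\[
\hE\big[\psi(w+a)-\psi(w)\big]\le a\,\bar r_0+\frac{a^2}{2t_1}.
\]
Integrate this against $e^{-a}\,da$. By \eqref{h}, the left side becomes $\hE[h^0_{t_1}]=\bar h(t_1)$. The right side becomes $\bar r_0+1/t_1$, which proves \eqref{entropy}.
\end{proof}

\section{The Main Result}\label{sec:main}

Fix a $\sigma$-field $\cH\subset\cG$, which may reveal $U$ fully or in part. Let $\G^s$ be the flow that is trivial before time $s$ and equals $\cH$ from $s$ on.

\begin{theorem}\label{thm:main}
Let $U$ be a random utility and $x>0$.
\begin{itemize}
\item[(i)] For $0<s<t<T$,
\[
v(x;\G^s)\le v\left(\sqrt{\frac{t\,(T-s)}{s\,(T-t)}}\;x;\ \G^t\right).
\]
\item[(ii)] If $U$ is DRRA, then $v(x;\G^s)\le v\big(\sqrt{t/s}\;x;\G^t\big)$ for $0<s<t\le T$.
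\end{itemize}
\end{theorem}

\begin{proof}
Any finite family of signals drawn from $\G^s$ is no more informative than a single finite signal at time $s$. By Lemma~\ref{lem:transfer}, it is thus enough to treat the setting of Section~\ref{sec:finite} with $N=1$. Let $t_1$ run from $s$ to $t$, and let initial wealth vary in proportion to $\sqrt{t_1/(T-t_1)}$. Then
\[
\frac{\dot x}x=\frac12\Big(\frac1{t_1}+\frac1{T-t_1}\Big),
\]
so $\dot V\ge0$ by Lemma~\ref{lem:cost} and Proposition~\ref{prop:single}. This proves (i). For (ii), let initial wealth vary in proportion to $\sqrt{t_1}$.
\end{proof}

\subsection{Sharpness}

In each part of Theorem~\ref{thm:main}, one random utility is extremal for all dates at once. We state the examples for $\kappa=1$; in general, multiply all times by $\kappa^2$.

\begin{proposition}\label{prop:sharp}
Suppose that $\cH$ reveals $U$.
\begin{itemize}
\item[(i)] Let $U(x)=\min\{x,K\}$, where $K=e^{A^2/(2T)}$ and $A$ has density $e^{-a}/\sqrt{\pi a}$ on $(0,\infty)$. Then
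\[
\lim_{x\to\infty}\frac{v(x;\G^t)}x=e^{-T/2}\sqrt{\frac{2(T-t)}t},\qquad 0<t<T .
\]
\item[(ii)] Let $U(x)=x^p/p$, where $p=1-1/\rho$ and $\rho$ has density $c_0\rho^{-1/2}e^{-\rho T/2}$ on $[2,\infty)$. Then
\[
\lim_{x\to\infty}\frac{v(x;\G^t)}x=c_0\,e^{-T/2}\sqrt{\frac{2\pi}t},\qquad 0<t\le T .
\]
\end{itemize}
Consequently, neither factor in Theorem~\ref{thm:main} can be lowered, for any $s$, $t$, $T$, and $\kappa$.
\end{proposition}

\begin{proof}
Put $\tau:=T-t$ and $u(x):=\E[\cP_\tau U(x)]$. In both cases $u$ is concave and nondecreasing with $u(0)=0$, and conditioning at time $t$ gives $v(\cdot\,;\G^t)=\cP_tu$.

{\bf Step 1:} We show that $\cP_tu(x)/x\to c$ as $x\to\infty$, provided that
\begin{equation}\label{tail}
u'\big(e^{b^2/(2t)}\big)\sim c\,e^{t/2-b}\qquad\text{as }b\to\infty .
\end{equation}
For a lower bound, spend all wealth on the claim paying $k:=x/\Q(B_t>b)$ on $\{B_t>b\}$. As $b\to\infty$, we have $\sqrt{2t\log k}=b+o(1)$. Moreover, $u(k)\ge ku'(k)$ and $\P(B_t>b)\ge e^{b-t/2}\Q(B_t>b)$. Hence $\cP_tu(x)\ge cx$.

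For an upper bound, fix $y>c$. Then $\cP_tu(x)\le\E[u^*(yZ_t)]+xy$, so it suffices to prove that the expectation is finite. We have
\[
\E[u^*(yZ_t)]=\int_0^\infty\E\big[(u'(\xi)-yZ_t)^+\big]\,d\xi\le u(1)+\int_1^\infty u'(\xi)\,\P\big(yZ_t<u'(\xi)\big)\,d\xi .
\]
Substitute $\xi=e^{b^2/(2t)}$. For some $\eta>0$ and all large $b$, \eqref{tail} gives $u'(\xi)\le ye^{t/2-b-\eta}$. The probability is then at most $\P(B_t>b+\eta)\le e^{-(b+\eta-t)^2/(2t)}$. The integrand in the variable $b$ is thus $O(be^{-\eta b/t})$, which is integrable.

{\bf Step 2:} We verify \eqref{tail} in case (i). Let $\Phi$ be the standard normal distribution function. The Neyman--Pearson lemma gives the well-known formula (see \cite{Kulldorff,Browne})
\[
\cP_\tau U(x)=K\,\Phi\big(\Phi^{-1}(x/K)+\sqrt\tau\big)\ \text{ for }x<K,\qquad \cP_\tau U(x)=K\ \text{ for }x\ge K .
\]
Its derivative is $\exp\big(-\sqrt\tau\,\Phi^{-1}(x/K)-\tau/2\big)1_{\{x<K\}}$. The difference $\sqrt{2\log(1/q)}+\Phi^{-1}(q)$ is nonnegative on $(0,1)$ and tends to $0$ as $q\downarrow0$. Substituting $A=b\alpha$, we obtain
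\[
u'\big(e^{b^2/(2t)}\big)=e^{-\tau/2}\sqrt{\frac b\pi}\int_{\sqrt{T/t}}^\infty\alpha^{-1/2}e^{-bg(\alpha)-\eps_b(\alpha)}\,d\alpha,\qquad
g(\alpha):=\alpha-\sqrt{\tau\Big(\frac{\alpha^2}T-\frac1t\Big)} .
\]
Here $\eps_b\ge0$, and $\eps_b\to0$ locally uniformly on $(\sqrt{T/t},\infty)$. The function $g$ is strictly convex. Its minimum is at $\alpha=T/t$, where $g=1$ and $g''=t^2/(T\tau)$. By Laplace's method, the right side is asymptotic to $e^{-\tau/2}\sqrt{2\tau/t}\,e^{-b}$. This is \eqref{tail} with $c=e^{-T/2}\sqrt{2\tau/t}$.

{\bf Step 3:} We verify \eqref{tail} in case (ii). Here
\[
u'\big(e^{b^2/(2t)}\big)=c_0\,e^{-\tau/2}\int_2^\infty\rho^{-1/2}\exp\Big(-\frac{b^2}{2t\rho}-\frac{t\rho}2\Big)\,d\rho .
\]
The same integral over $(0,\infty)$ equals $\sqrt{2\pi/t}\,e^{-b}$, and the part over $(0,2)$ is $O(e^{-b^2/(4t)})$. This gives \eqref{tail} with $c=c_0e^{-T/2}\sqrt{2\pi/t}$.

Finally, suppose that $v(x;\G^s)\le v(Cx;\G^t)$ for all $x$. Dividing by $x$ and letting $x\to\infty$ gives $C\ge\sqrt{\chi(s,t)}$ in case (i) and $C\ge\sqrt{t/s}$ in case (ii).
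\end{proof}

\subsection{Gradual News}

We now allow any information flow. Fix $0<s_1\le s_2$. Suppose that all news from the window $[s_1,s_2]$ is late by $\delta$, and that later news waits its turn. News of date $t$ then arrives at
\[
d_\delta(t):=\begin{cases}t,&t<s_1,\\ t+\delta,&s_1\le t\le s_2,\\ \max\{t,s_2+\delta\},&t>s_2.\end{cases}
\]

\begin{theorem}\label{thm:flow}
Let $U$ be a random utility, let $x,\delta>0$, and assume $s_2+\delta\le T$. Let $\G$ and $\G'$ be information flows with $\cG_t\subset\cG'_{d_\delta(t)}$ for all $t\in[0,T]$.
\begin{itemize}
\item[(i)] If $s_2+\delta<T$, then
\[
v(x;\G)\le v\left(\frac{(s_1+\delta)(T-s_2)}{s_1\,(T-s_2-\delta)}\,x;\ \G'\right).
\]
\item[(ii)] If $U$ is DRRA, then $v(x;\G)\le v\big((1+\delta/s_1)\,x;\G'\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, we may work in the setting of Section~\ref{sec:finite}. For $e\in[0,\delta)$, place the $i$-th signal at $d_e(t_i)$. This preserves the order of the signals. As $e$ increases, each date either stands still, or moves at unit speed and lies in $[s_1+e,s_2+e]$.

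Let $\phi$ equal $1$ on that interval, vanish at $0$ and $T$, and be linear in between. By Lemma~\ref{lem:riccati}(i), Lemma~\ref{lem:cost}, and Proposition~\ref{prop:hardy}, we have $\dot V\ge0$ if
\[
\frac{\dot x}x=\int_0^T(\phi')^2\,dt=\frac1{s_1+e}+\frac1{T-s_2-e}.
\]
Integrating over $e\in[0,\delta]$ gives (i). For (ii), take $\phi=1$ on all of $[s_1+e,T]$, which removes the second term.
\end{proof}

Taking $s_1=s_2=s$ and $\delta=t-s$ describes an investor who ignores all news between $s$ and $t$ and catches up at $t$. The two factors are then $\chi(s,t)$ and $t/s$.

\subsection{Finitely Many Levels of Risk Aversion}

The examples in Proposition~\ref{prop:sharp} have a continuum of possible utilities. With finitely many power utilities, late news is worth far less.

\begin{theorem}\label{thm:finite}
Let $U$ be a random utility with $U'(x)=x^{-\Gamma}$, where $\Gamma$ takes the distinct values $\gamma_1,\dots,\gamma_n>0$ and $n\ge2$. Put $\rho_j:=1/\gamma_j$ and
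\[
\beta:=\min_{j\ne k}\frac{(\rho_j-\rho_k)^2}{4\max\{2,\rho_j+\rho_k\}} .
\]
There is a constant $C$, depending only on $\gamma_1,\dots,\gamma_n$, such that for all $0<s\le T$, all $x>0$, and every information flow $\G$,
\[
v(x;\G)\le v\big((1+Ce^{-\beta\kappa^2s})\,x;\ (\cG_{t\wedge s})_{t\in[0,T]}\big).
\]
\end{theorem}

\begin{proof}
Take finitely many signals drawn from $\G$, as in Lemma~\ref{lem:simple}. Keep those dated up to $s$, and add a last signal at $s$ that reveals $\Gamma$. Further signals would be useless, so this can only raise the value. An additive random constant in $U$ plays no role, so we are in the setting of Section~\ref{sec:finite}. Call the resulting value $V(x)$. By Lemma~\ref{lem:simple}, it suffices to prove the inequality with $V(x)$ on the left. We follow the optimal pair $(X,Y)$ up to the moment just before $\Gamma$ is revealed, and drop the period index.

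{\bf Step 1:} We show that one level of risk aversion comes to dominate marginal utility. On the $i$-th period, put
\[
A_j(t):=\P(\Gamma=\gamma_j\mid\cH_i)\,e^{(\rho_j-1)(T-t)/2},\qquad q_j(t):=\frac{A_j(t)X_t^{-\gamma_j}}{Y_t}.
\]
Then $\sum_jq_j(s)=1$. Both operations in \eqref{recursion} preserve pointwise inequalities between marginal utilities; for $\cP_\tau$ this follows from \eqref{dual}. Hence $V'(x)\ge A_j(0)x^{-\gamma_j}$, that is, $q_j(0)\le1$.

For $j\ne k$, let
\[
\vartheta=\vartheta_{jk}:=\frac1{\max\{2,\rho_j+\rho_k\}},\qquad D_{jk}:=\big(q_j^{\rho_j}q_k^{\rho_k}\big)^\vartheta .
\]
At a signal, the $\hP$-conditional mean of each $q_j$ is unchanged. Since $\vartheta(\rho_j+\rho_k)\le1$, the function $D_{jk}$ is concave in $(q_j,q_k)$, so its mean does not increase there.

Between signals, $(A_j/Y)^{\rho_j}$ is a wealth process with constant volatility $\rho_j$. Thus $q_j^{\rho_j}=(A_j/Y)^{\rho_j}/X$ is a $\hP$-martingale with volatility $\rho_j-r$. By It\^o's formula, the drift of $D_{jk}$ equals $D_{jk}$ times
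\[
-\frac\vartheta4(\rho_j-\rho_k)^2-\frac\vartheta4(1-2\vartheta)(\rho_j+\rho_k-2r)^2\le-\beta .
\]
It follows that $\hE[D_{jk}(s)]\le e^{-\beta s}$.

{\bf Step 2:} We construct a strategy that uses no news after $s$. Follow $X$ until $s$. Then put a fraction $f_j$ of wealth into the Merton strategy for $\gamma_j$, for each $j$, and hold these $n$ accounts until $T$. If $\Gamma=\gamma_j$, terminal wealth is at least that of the $j$-th account. The loss relative to $V(x)$ is therefore at most
\begin{equation}\label{loss}
xV'(x)\;\hE\Big[\sum_{j:\,q_j(s)>0}q_j(s)\int_{f_j}^1\xi^{-\gamma_j}\,d\xi\Big].
\end{equation}
Let $k$ be the first index with $q_k(s)\ge1/n$. For $j\ne k$, put $e_j:=\vartheta_{jk}\rho_j$ and $f_j:=q_j(s)^{e_j}/(2n)$. The remaining fraction $f_k$ is at least $1/2$.

Since $1/e_j>\max\{1,\gamma_j\}$, the $j$-th term of the sum is at most $Cq_j(s)f_j^{1-1/e_j}\le C'q_j(s)^{e_j}$ for $j\ne k$. The $k$-th term is at most $2^{\gamma_k}\sum_{j\ne k}f_j$. Also, $q_j(s)^{e_j}\le nD_{jk}(s)$. By Step 1, \eqref{loss} is at most $\eps xV'(x)$, where $\eps=C''e^{-\beta s}$ and $C''$ depends only on the $\gamma_j$.

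If $\eps<1$, concavity of $V$ shows that this strategy earns at least $V((1-\eps)x)$. In any case, equal fractions $f_j=1/n$ earn at least $V(x/n)$. The theorem follows because $1/\max\{1-\eps,1/n\}\le1+n\eps$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:flow}(ii) and~\ref{thm:finite} both apply to the model of Remark~\ref{rem:HIPV}. Suppose that the investor reacts with a lag $\delta\le T-s$ whenever the life event occurs after time $s$. This costs her at most the factor $1+\delta/s$, whatever the exponents, the hazard rate, and the market. Never reacting to such an event costs at most $1+Ce^{-\beta\kappa^2s}$, uniformly in the horizon and the hazard rate.
\end{remark}

\appendix
\section{Reduction to Finitely Many Signals}\label{sec:app}

We say that signals $(t_i,\cH_i)_{i\le N}$ as in Section~\ref{sec:finite} are \emph{drawn from} $\G$ if $\cH_i\subset\cG_{t_i}$ for all $i$.

\begin{lemma}\label{lem:simple}
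Let $U$ be a random utility and $\alpha<v(x;\G)$. There are finitely many signals drawn from $\G$, with dates in $(0,T)$, and a wealth process $X$ that uses only these signals, such that $X_0<x$, $X$ takes values in a compact subset of $(0,\infty)$, and $\E[U(X_T)]>\alpha$.
\end{lemma}

\begin{proof}
Take a wealth process with $X_0=x$ and $\E[U(X_T)]>\alpha$. For $\eta\in(0,1/2)$, the wealth process $(1-2\eta)X+\eta x$ starts below $x$. It is at least $\eta x$, and at least $\min\{X,x/2\}$. By Fatou's lemma, its expected utility exceeds $\alpha$ for small $\eta$. By Fatou's lemma again, this remains true if we stop it at a sufficiently high level.

We now have a process $X=X_0+\int H\,dB$ with values in a compact subset of $(0,\infty)$, so $H\in L^2(dt\otimes\Q)$. Consider the processes $1_{E\cap E'}1_{(t,t']}$ with $0<t<t'\le T$, $E\in\cF^W_t$, and $E'\in\cG_t$. Their linear combinations are dense among the predictable elements of $L^2(dt\otimes\Q)$, and each combination uses finitely many signals. Approximate $H$ by such combinations, and stop the integrals when they leave a slightly larger compact subinterval of $(0,\infty)$. By Doob's inequality, the terminal values converge to $X_T$ in probability. Dominated convergence completes the proof.
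\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\G,\G'$ be information flows and $C\ge1$. Suppose that for all signals $(t_i,\cH_i)_{i\le N}$ drawn from $\G$ with dates in $(0,T)$, there are dates $t_i'<T$ such that $(t_i',\cH_i)_{i\le N}$ is drawn from $\G'$ and
\[
V(x;\mathbf t)\le V(Cx;\mathbf t')
\]
for all $x>0$ and all regular $\cH_N$-measurable utilities. Then $v(x;\G)\le v(Cx;\G')$ for all $x>0$ and all random utilities. The same holds if both the hypothesis and the conclusion are restricted to DRRA utilities, and then $t_i'=T$ is allowed.
\end{lemma}

\begin{proof}
Let $\alpha<v(x;\G)$, and take signals and a process $X$ from Lemma~\ref{lem:simple}. Choose $0<\eps<M$ and $\eta>0$ such that
\[
\eps\le X\le M,\qquad CX_0+\eps\le Cx,\qquad\E[U(X_T)]>\alpha+2\eta .
\]
Put $u(\xi):=\E[U(\xi)\mid\cH_N]$. On each atom of $\cH_N$, this is a continuous nondecreasing function. By independence, $U$ and $u$ give the same expected utility to every $\cF^W_T\vee\cH_N$-measurable payo that is at least $\eps$. The approximations below are made atom by atom.

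{\bf Step 1:} The DRRA case. By H\"older's inequality, $u$ is DRRA, so $\varphi(z):=\log u'(e^z)$ is convex and nonincreasing. Replace $\varphi$ outside $[\log\eps,\log M]$ by its supporting lines at the endpoints. The result is convex, nonincreasing, Lipschitz, and at most $\varphi$. Mollify it with uniform error at most $\eta'$, and subtract $\eta'(1+z-\log\eps)$. Call the resulting function $\tilde\varphi$.

Define $\tilde u$ by $\log\tilde u'(e^z)=\tilde\varphi(z)$ and $\tilde u(\eps)=u(\eps)$. Then $\tilde u$ is regular and DRRA, and $\tilde u'\le u'$ on $[\eps,\infty)$. For small $\eta'$, we thus have
\[
\tilde u\ge u-\eta\ \text{ on }[\eps,M],\qquad\tilde u\le u(\cdot+\eps)\ \text{ on }(0,\infty).
\]
By hypothesis, there is a wealth process $X'$ for the delayed signals with $X_0'=CX_0$ and $\E[\tilde u(X'_T)]\ge\E[\tilde u(X_T)]>\alpha+\eta$. Then $X'+\eps$ starts from at most $Cx$ and has expected utility greater than $\alpha$.

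{\bf Step 2:} The general case. Let $\bar u$ be the concave envelope on $[0,\infty)$ of $\xi\mapsto u(\eps+\xi\wedge M)$. It is continuous, nondecreasing, constant on $[M,\infty)$, and at least $u$ on $[\eps,M]$. For a smooth probability density $k$ supported in $(0,\eta')$, put
\[
\tilde u(\xi):=\int\bar u(\xi+\zeta)\,k(\zeta)\,d\zeta-\frac{\eta'}\xi .
\]
Then $\tilde u'(\xi)=g(\xi)+\eta'\xi^{-2}$, where $g$ is smooth on $[0,\infty)$, nonincreasing, and compactly supported. The relative risk aversion of $\tilde u$ is positive and tends to $2$ at both ends. Since $-\log\tilde u'(e^z)=2z-\log(\eta'+e^{2z}g(e^z))$, the utility $\tilde u$ is regular. For small $\eta'$,
\[
\tilde u\ge u-\eta\ \text{ on }[\eps,M],\qquad\tilde u\le\bar u+\eta\ \text{ on }(0,\infty).
\]
The hypothesis now gives a wealth process $X'$ for the delayed signals with $X_0'=CX_0$ and $\E[\bar u(X_T')]>\alpha$. As $\bar u$ is bounded and continuous, $\E[\bar u(X'_{T'})]>\alpha$ for some $T'\in(t_N',T)$.

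We finish with the usual concavification argument; compare \cite{Reichlin}. Write $X'_{T'}\wedge M=q\xi_++(1-q)\xi_-$, where $\xi_-\le\xi_+$ are the nearest points of $[0,M]$ on either side at which $\bar u$ equals $u(\eps+\cdot)$. Then
\[
\bar u(X'_{T'})=q\,u(\eps+\xi_+)+(1-q)\,u(\eps+\xi_-).
\]
At time $T'$, buy the claim that pays $\xi_+$ if $B_T-B_{T'}$ lies in its upper tail of $\Q$-probability $q$, and $\xi_-$ otherwise. It costs $X'_{T'}\wedge M$, and this tail has $\P$-probability at least $q$. Holding an additional $\eps$ in cash from the start, we obtain a wealth process for $\G'$ that starts from at most $Cx$ and has expected utility greater than $\alpha$.

In both cases $v(Cx;\G')>\alpha$. Since $\alpha<v(x;\G)$ was arbitrary, the lemma follows.
\end{proof}

\end{document}
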